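\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\proofname}{\normalfont\bfseries Proof}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\epsilon}

\title{Efficient learning of states of constant stabilizer rank\\ with single-copy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state produced by a Clifford circuit with $O(\log n)$ non-Clifford gates can be learned in polynomial time by measuring one copy at a time. The known single-copy algorithms need the state to have a large stabilizer group or high fidelity with a stabilizer state, and a superposition of just two stabilizer states may have neither. We give an algorithm that learns any $n$-qubit state of stabilizer rank at most $k$, to trace distance $\eps$, in time $(2^kn/\eps)^{O(k)}$. It uses only nonadaptive single-copy Clifford measurements. For constant $k$, its running time remains polynomial on all superpositions and mixtures of $k$ states that are each prepared with $O(\log n)$ non-Clifford gates. The same algorithm learns, in quasipolynomial time, any state supported on polynomially many vectors of an unknown stabilizer basis.
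\end{abstract}

\section{Introduction}

Tomography of a general $n$-qubit state takes exponentially many copies~\cite{HHJ17,OW16}. Much of quantum learning theory therefore looks for families of states that can be learned in polynomial time, and for the simplest measurements that suffice.

Stabilizer states are the basic example~\cite{AG08,Mon17}. The next are the \emph{$t$-doped stabilizer states}, which are prepared from a computational basis state by Clifford gates and at most $t$ other single-qubit gates. Following Lai and Cheng~\cite{LC22}, several works learned these states in polynomial time for $t=O(\log n)$ by measuring copies jointly~\cite{GIKL23a,LOH24,HG24}. Joint measurements need quantum memory. Chia, Lai and Lin~\cite{CLL24} and, independently, Grewal, Iyer, Kretschmer and Liang~\cite{GIKL23b} showed that single-copy measurements are enough.

The two measurement models have since moved apart. With joint measurements, one can find the closest stabilizer state at any constant fidelity~\cite{CGYZ25}. One can also learn pure states of low \emph{stabilizer rank}~\cite{BSS16}, that is, superpositions of $k$ stabilizer states~\cite{AD26,ADGG26,Dut26}. At fixed accuracy this now takes polynomial time for $k=O(\log^2n/\log\log n)$~\cite{SL26}. With single copies, Bittel et al.~\cite{BEGMS26} used adaptivity to lower the number of copies for $t$-doped states, and to find the closest stabilizer state when its fidelity is at least a constant above $\sqrt{2/3}$. Cho and Kim~\cite{CK26} studied shallow measurements, and Lee, Jiang and Sharma~\cite{LJS26} treated states that are sparse in a product basis.

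These single-copy results do not cover even stabilizer rank two. Consider a state proportional to
\[
V\big(\ket{0}^{\otimes n}+\ket{+}^{\otimes n}\big),
\]
where $V$ is an unknown Clifford circuit. Its stabilizer fidelity is $1/2+o(1)$, and every nontrivial Pauli operator has expectation at most $1/2+o(1)$ in absolute value. So it has no stabilizers, and preparing it takes at least $n/2$ non-Clifford gates. The linear systems solved in~\cite{CLL24} acquire a constant rate of errors on this state. They become instances of learning parity with noise, the problem that also obstructs learning from computational basis measurements~\cite{HIN23}.

This raises the question of whether states of low stabilizer rank can be learned efficiently without quantum memory. We show that they can, for every constant rank. Our main result (Theorem~\ref{thm:main}) is an algorithm that measures each copy in a stabilizer basis, with all bases chosen in advance. It learns the following states to trace distance $\eps$.
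\begin{enumerate}[1)]
\item States of stabilizer rank at most $k$, in time $(2^kn/\eps)^{O(k)}$.
\item Superpositions and mixtures of $k$ $t$-doped stabilizer states, in time $(2^{t+k}n/\eps)^{O(k)}$. The setting of~\cite{CLL24} is $k=1$.
\item States supported on $\poly(n)$ vectors of an unknown stabilizer basis, in time $(n/\eps)^{O(\log n)}$.
\end{enumerate}
The input must belong to the stated family, but nothing is assumed about the coefficients or the overlaps of its components. To our knowledge, no polynomial-time single-copy algorithm was known for $k=2$, even with adaptivity.

The key observation is that a superposition obeys exact \emph{nonlinear} constraints. Let $\psi=\psi_1+\dots+\psi_k$, and let $g_1,\dots,g_k$ be commuting Pauli operators with $g_i\psi_i=\psi_i$. Then
\[
(I-g_1)(I-g_2)\cdots(I-g_k)\,\psi=0 .
\]
Extending the intersection argument of~\cite{AG08,CLL24}, we show that a random stabilizer basis diagonalizes such a tuple with probability bounded below independently of $n$. The outcomes in that basis avoid an affine subspace of codimension $k$. We compute all polynomials of degree $k$ that vanish on the outcomes. This is the linearization method of Arora and Ge~\cite{AG11}, and Chen, De and Vijayaraghavan~\cite{CDV21} used it for classical mixtures of two subspaces. Interference can create many other vanishing polynomials, so we do not try to factor them. We instead use the fact that their common zero set is dense and can be \emph{queried}, which lets the Goldreich--Levin algorithm~\cite{GL89} recover the $g_i$. Keeping only the outcomes with $g_j=-1$ for all $j\ne i$ then removes every component except $\psi_i$, and Gaussian elimination works again.

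\section{Stabilizer formalism}

Logarithms are to base two. For $u\in\F^{2n}$, let $W_u$ be the corresponding Hermitian Pauli operator, so that $W_uW_v=(-1)^{[u,v]}W_vW_u$ for the symplectic form $[\cdot,\cdot]$. A subspace $S\subseteq\F^{2n}$ is \emph{isotropic} if $S\subseteq S^\perp$. It is a stabilizer group with its signs forgotten. Its \emph{nullity} is $n-\dim S$.

The \emph{codes of $S$} are the joint eigenspaces of the $W_u$ with $u\in S$. The projector onto a code $z$ has the form
\begin{equation}\label{eq:proj}
\Pi_z=\frac1{|S|}\Big(I+\sum_{0\ne u\in S}\pm W_u\Big).
\end{equation}
The codes of $S$ form an affine space over the dual space $S^*$: the eigenvalues of $W_u$ on $z$ and on $z+\lambda$ differ by $(-1)^{\lambda(u)}$. A sum of codes always refers to this affine structure, so a sum of two or four codes is an element of $S^*$. The operator $W_v$ maps $z$ onto $z+[v,\cdot]|_S$. If $U\subseteq S$, each code of $S$ lies in a unique code of $U$, called its \emph{restriction}. Restriction is an affine map whose linear part is restriction of functionals.

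An isotropic subspace $T$ of dimension $n$ is \emph{Lagrangian}. Its codes form a basis of stabilizer states. \emph{Measuring in $T$} means measuring one copy in this basis, which takes a Clifford circuit and a computational basis measurement. Random Lagrangians and their circuits can be generated in polynomial time~\cite{BM21}. Once a basis of $T$ is fixed, an outcome is a vector $x\in\F^n$. Each $u\in T$ is then a linear form, and the value of $W_u$ is $(-1)^{u(x)}$ up to a known sign. The codes of a subspace $U\subseteq T$ correspond to the \emph{level sets} of $U$, the classes of outcomes on which all forms in $U$ agree.

\begin{definition}
A pure or mixed state has \emph{type $(k,K,t)$} if there are isotropic subspaces $S_1,\dots,S_k$ of nullity at most $t$, and sets $Z_i$ of at most $K$ codes of $S_i$, such that the state is supported on the span of all these codes.
\end{definition}

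A state of stabilizer rank at most $k$ has type $(k,1,0)$. A state supported on $K$ vectors of one stabilizer basis has type $(1,K,0)$. The usual bound on the nullity of a doped state~\cite{GIKL23a} gives two more examples.

\begin{lemma}\label{lem:examples}
(a) Any state supported on the span of $k$ $t$-doped stabilizer states has type $(k,1,2t)$.

(b) Consider a circuit of $G$ one- and two-qubit gates that prepares a $t$-doped stabilizer state. Suppose that at most $w$ gates, drawn from any distribution, are followed by arbitrary channels on their qubits. Then the output has type $(1,(16G)^w,2t)$.
\end{lemma}
\begin{proof}
Let $\phi$ be the output of the Clifford gates alone, and let $L$ be its Lagrangian. Expand the non-Clifford gates and the Kraus operators of the faults in Pauli operators, and move these to the end of the circuit. Each resulting vector is a multiple of some $W_{a+e}\phi$. Here $a$ lies in a fixed subspace $A$ of dimension at most $2t$, and $e$ lies in a fixed set of size at most $(16G)^w$. This vector lies in a code of $L\cap A^\perp$ that depends only on $e$. This proves (b), and the case $w=0$ gives (a).
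\end{proof}

The \emph{collision probability} of a distribution $p$ is $\sum_xp(x)^2$. The next two lemmas are standard.

\begin{lemma}\label{lem:random}
Let $R$ be isotropic of dimension $r<n$.
\begin{enumerate}[(a)]
\item A uniformly random Lagrangian containing $R$ contains a given $v\in R^\perp\setminus R$ with probability $1/(2^{n-r}+1)$.
\item A uniformly random Lagrangian contains $R$ with probability at least $2^{-r(n+1)}$.
\item Let $\sigma$ be supported on a code of $R$. If $\sigma$ is measured in a uniformly random Lagrangian containing $R$, the expected collision probability is at most $2^{r+1-n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Lagrangians containing $R$ correspond to those of $R^\perp/R$. The symplectic group of this quotient is transitive on nonzero vectors, so the probability in (a) is $(2^{n-r}-1)/(4^{n-r}-1)$. Applying (a) along a basis of $R$ gives (b). The collision probability in $T$ equals $2^{-n}\sum_{v\in T}\tr(W_v\sigma)^2$, while the sum of $\tr(W_v\sigma)^2$ over all $v$ is at most $2^n$. By (a), the expectation is at most $2^{-n}(2^r+2^{r-n}2^n)$.
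\end{proof}

For isotropic $S$ and $S'$, let $\rk(S,S')$ be the rank of the pairing $[\cdot,\cdot]$ on $S\times S'$.

\begin{lemma}\label{lem:overlap}
If $z$ is a code of $S$ and $z'$ is a code of $S'$, then $\|\Pi_zW_v\Pi_{z'}\|\le2^{-\rk(S,S')/2}$ for every $v$.
\end{lemma}
\begin{proof}
Since $W_v$ permutes the codes of $S'$, we may take $v=0$. Expand the middle factor of $\Pi_z\Pi_{z'}\Pi_z$ by~\eqref{eq:proj}. Only the terms with $u\in S'\cap S^\perp$ survive, and they form a $2^{-\rk(S,S')}$ fraction of $S'$.
\end{proof}

When the pairing has small rank, the two subspaces can be merged. Put $K'=1$ if $K=1$, and $K'=kK$ otherwise.

\begin{lemma}\label{lem:merge}
Let $\rho$ have type $(k,K,t)$, and let $D\geq1$ be an integer. There are isotropic subspaces $S_1,\dots,S_m$ with $m\le k$, and nonempty sets $Z_i$ of at most $K'$ codes of $S_i$, with the following properties. The state $\rho$ is supported on the span of these codes, the nullities add up to at most $k(t+D)$, and $\rk(S_i,S_j)\ge D$ for all $i\ne j$.
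\end{lemma}
\begin{proof}
Suppose that two of the subspaces, $S$ and $S'$, have nullities $s$ and $s'$ and satisfy $\rk(S,S')<D$. Then $S\cap S'^\perp$ has codimension at most $D-1$ in $S$. Its image in the $2s'$-dimensional symplectic space $S'^\perp/S'$ is isotropic, so that image has dimension at most $s'$. Hence $S\cap S'$ has nullity at most $s+s'+D-1$.

Replace $S$ and $S'$ by $S\cap S'$, and replace their codes by the restrictions. If $K=1$, pass further to the subspace of codimension at most one on which the two restrictions agree. The total nullity grows by at most $D$, and the total number of codes does not grow. There can be at most $k-1$ such steps.
\end{proof}

\section{Finding stabilizer states that span an unknown state}

Let $\rho$ have type $(k,K,t)$, and let $0<\eps<1$. In this section we find a short list of stabilizer states whose span almost supports $\rho$. Put
\begin{equation}\label{eq:d}
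b=\begin{cases}1,&K=1,\\4\lceil\log(kK)\rceil+1,&K\ge2,\end{cases}
\qquad d=kb,\qquad \Gamma=\big(2^{t+d}n/\eps\big)^{d}.
\end{equation}
Then $K'^4\le2^{b-1}$, $k\le2^{d-1}$ and $kK'\le2^d$. On a first reading, one may take $K=b=1$ and $d=k$. The other parameters are
\begin{gather*}
\kappa=\eps/16,\qquad \alpha=2^{-2d-1}\kappa,\qquad M=\lceil2^{4d}/\kappa^2\rceil,\qquad D=5d+3+\lceil\log M\rceil,\\
\tau=k(t+D),\qquad Q=n2^{\tau+5d+9},\qquad N_1=\Big\lceil\frac{4n}{\alpha^2}\big(n+d+5+\log(Q+1)\big)\Big\rceil,\\
\gamma=\frac{2^{-2d-4}\alpha}{(Q+1)N_1},\qquad \eta=2^{-d-1}\gamma^2,\qquad N=\Big\lceil\frac{2^{d+6}(Q+1)N_1}{\alpha^2}\Big\rceil .
\end{gather*}
Each of $2^{b\tau}$, $2^{d^2}$, $M$, $Q$, $N$ and $1/\eta$ is at most $\Gamma^{O(1)}$. Until the proof of Theorem~\ref{thm:list}, we assume that $n\ge\tau+2d+3$.

For the analysis, fix $S_1,\dots,S_m$ and $Z_1,\dots,Z_m$ as in Lemma~\ref{lem:merge}, and fix a purification $\psi$ of $\rho$. We say that a vector lies in a code if it lies in the tensor product of that code with the purifying space. Write
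\[
\psi=\sum_{i=1}^m\psi_i,\qquad \psi_i=\sum_{z\in Z_i}\psi_{i,z},
\]
where the \emph{term} $\psi_{i,z}$ lies in $z$. There are at most $2^d$ terms, and terms with the same $i$ are orthogonal. Lemma~\ref{lem:overlap} gives $1\ge(1-2^{d-D/2})\sum\|\psi_{i,z}\|^2$, so
\begin{equation}\label{eq:norms}
\sum_{i,z}\|\psi_{i,z}\|^2\le2 .
\end{equation}
A term is \emph{visible} if its norm is at least $\gamma$.

Write $\lambda_i(v)=[v,\cdot]|_{S_i}$ and $\Delta_i=Z_i+Z_i+Z_i+Z_i\subseteq S_i^*$. The set $\Delta_i$ contains $0$ and $Z_i+Z_i$, and $|\Delta_i|\le2^{b-1}$. Let $F_1,\dots,F_m$ be any sets with
\begin{equation}\label{eq:forbidden}
\Delta_i\subseteq F_i\subseteq S_i^*,\qquad |F_i|\le2^{2d}M .
\end{equation}
We will choose them later so that the errors of different trials are orthogonal.

\begin{definition}\label{def:probe}
A \emph{probe} is an isotropic direct sum $R=R_1\oplus\dots\oplus R_m$, with $R_i\subseteq S_i$ and $\dim R_i=b$, such that for every $i$:
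\begin{enumerate}[(P1)]
\item no nonzero element of $\Delta_i$ vanishes on $R_i$;
\item $\lambda_i(v)\notin F_i$ for every nonzero $v\in R_{-i}:=\bigoplus_{j\ne i}R_j$.
\end{enumerate}
The codes of $R$ are called \emph{cells}. A Lagrangian $T$ is \emph{good} if $|T\cap S_i|\le2^{2d+3}$ for all $i$ and $T$ contains a probe with the following property. When $\rho$ is measured in $T$, the outcome conditioned on any cell of positive probability has collision probability at most $2^{2d+3-n}$.
\end{definition}

The next lemma takes the place of the intersection lemma of~\cite{CLL24}.

\begin{lemma}\label{lem:good}
A uniformly random Lagrangian is good with probability at least $p_0:=2^{-b\tau-10d^2}$.
\end{lemma}
\begin{proof}
We plant a probe and then compare with the uniform distribution. Let $r=mb\le d$. For $i=1,\dots,m$, draw $b$ independent uniform vectors from
\[
S_i'=S_i\cap(R_1+\dots+R_{i-1})^\perp,
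\]
and let $R_i$ be their span. The codimension of $S_i'$ in $S_i$ is at most $d$. Step $i$ \emph{succeeds} if
\begin{enumerate}[a)]
\item the $b$ new vectors are linearly independent;
\item (P1) holds for $i$;
\item $\lambda_l(v+v')\notin F_l$ for all $l\ne i$, all nontrivial combinations $v$ of the new vectors, and all $v'\in R_1+\dots+R_{i-1}$.
\end{enumerate}
Suppose that the earlier steps succeeded. Condition a) fails with probability at most $2^{2d+\tau-n}\le1/8$. A functional on $S_i$ vanishes on $S_i'$ only if it belongs to $\lambda_i(R_1+\dots+R_{i-1})$. By c) for the earlier steps, no nonzero element of $\Delta_i$ does. Hence b) fails with probability at most $|\Delta_i|2^{-b}\le1/2$. In c), each $v$ is uniform on $S_i'$, and $\dim\lambda_l(S_i')\ge D-d$. So c) fails with probability at most $k\cdot2^d\cdot2^{2d}M\cdot2^{d-D}\le1/8$. It follows that all steps succeed with probability at least $4^{-m}$.

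In that case $R=\sum_iR_i$ is a probe. It is isotropic by construction. Consider a sum $\sum_{j\ne l}v_j$ with $v_j\in R_j$ not all zero. Applying c) to the last nonzero $v_j$ shows that $\lambda_l$ maps this sum outside $F_l$. This gives (P2). It also shows that the sum defining $R$ is direct, because $\lambda_l$ maps $R_l$ to $0\in F_l$.

Now draw $T$ uniformly among the Lagrangians containing $R$. By Lemma~\ref{lem:random}(a), the expectation of $\sum_i|T\cap S_i|$ is at most $m2^{r+1}\le2^{2d+1}$. By Lemma~\ref{lem:random}(c), the conditional collision probabilities of the $2^r$ cells have expected sum at most $2^{2d+1-n}$. By Markov's inequality, both bounds of Definition~\ref{def:probe} hold with probability at least $1/2$. So the whole experiment succeeds with probability at least $2^{-2m-1}$.

Let $\mu$ be the uniform distribution on Lagrangians, and fix a good $T_0$. At most $2^{(2d+3)d}$ of the possible sequences of $r$ vectors lie in $T_0$. Each is drawn with probability at most $2^{-rn+b\tau+d^2}$. Given a successful sequence, Lemma~\ref{lem:random}(b) shows that $T=T_0$ with probability at most $2^{r(n+1)}\mu(T_0)$. Summing over the good $T_0$ gives
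\[
2^{-2m-1}\le2^{b\tau+3d^2+4d}\,\mu(\text{good}),
\]
which implies the lemma.
\end{proof}

Fix a probe $R$. A cell is a tuple $E=(e_1,\dots,e_m)$, where $e_i$ is a code of $R_i$. Let $\bar z$ be the restriction of $z\in Z_i$ to $R_i$, and let $Y_i=\{\bar z:z\in Z_i\}$. By (P1), the map $z\mapsto\bar z$ is injective on $Z_i$. Call $E$ \emph{empty} if $e_i\notin Y_i$ for all $i$. Call it \emph{heavy} if $e_i=\bar z$ for some visible term $\psi_{i,z}$.

\begin{lemma}\label{lem:cells}
An empty cell has probability zero, and a heavy cell has probability at least $\eta$.
\end{lemma}
\begin{proof}
If $e_i\ne\bar z$, then $\Pi_E\psi_{i,z}=0$. This proves the first claim. If $e_i=\bar z$, expand $\prod_{j\neq i}\Pi_{e_j}$ by~\eqref{eq:proj}. By (P2), every nonzero $v\in R_{-i}$ moves $z$ to an orthogonal code. Therefore $\|\Pi_E\psi_{i,z}\|^2=\|\psi_{i,z}\|^2/|R_{-i}|$.

At most one term survives $\Pi_E$ for each $i$. Since $\Pi_E$ is an average of signed Pauli operators, Lemma~\ref{lem:overlap} bounds the cross terms, and
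\[
\|\Pi_E\psi\|^2\ge\big(2^{-d}-m2^{-D/2}\big)\sum_{i,z:\ \bar z=e_i}\|\psi_{i,z}\|^2 .
\]
For a heavy cell, the right side is at least $2^{-d-1}\gamma^2$.
\end{proof}

We next use the empty cells to find part of $R$. This step is classical. For $f:\F^n\to\{0,1\}$, write $\hat f(u)=2^{-n}\sum_xf(x)(-1)^{u(x)}$.

\begin{lemma}[Goldreich--Levin~\cite{GL89,KM93}]\label{lem:GL}
Given query access to $f$, one can output in time $\poly(n,1/\theta,\log(1/\delta))$ a list of at most $4/\theta^2$ linear forms. With probability at least $1-\delta$, the list contains every $u$ with $|\hat f(u)|\ge\theta$.
\end{lemma}

A subspace $U\subseteq R$ is \emph{separating} if none of its level sets contains both a heavy cell and an empty cell. In particular, $R$ itself is separating.

\begin{lemma}\label{lem:separate}
There is a procedure that measures $\lceil8(n+1)^d/\eta\rceil$ copies in a given Lagrangian $T$, runs in time $\Gamma^{O(1)}$, and lists $2^{O(d^2)}$ subspaces of $T$ of dimension at most $d$. If $T$ is good with probe $R$, then the list contains a separating subspace of $R$ with probability at least $1/2$.
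\end{lemma}
\begin{proof}
Let $p$ be the outcome distribution. For $x\in\F^n$, let $\ell(x)$ be the vector of values of all multilinear monomials of degree at most $d$. It has at most $(n+1)^d$ entries. Define
\[
A=\{x:\ell(x)\text{ is in the $\F$-span of the vectors $\ell(y)$ of the observed outcomes }y\}.
\]
Gaussian elimination decides membership in $A$. The indicator of an empty cell is a polynomial of degree at most $d$ that vanishes on all observed outcomes. Hence $A$ is disjoint from every empty cell.

In any list of vectors $\ell(y)$, at most $(n+1)^d$ lie outside the span of the others. Apply this to the observed outcomes together with one fresh outcome. By symmetry, the expectation of $1-p(A)$ is at most $\eta/8$. So $1-p(A)\le\eta/2$ with probability at least $3/4$, and we assume this from now on. By Lemma~\ref{lem:cells}, $p(A\mid E)\ge1/2$ for every heavy cell $E$. The collision bound and the Cauchy--Schwarz inequality give
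\begin{equation}\label{eq:dense}
|A\cap E|\ge2^{n-2d-5}.
\end{equation}

Suppose that $U\subseteq R$ is not separating. Take a level set $\Lambda$ of $U$ that contains a heavy cell and an empty cell $E_0$. Let $f$ be the indicator of $A\cap\Lambda$, and let $x_0\in E_0$. Then
\[
\sum_{u\in R}(-1)^{u(x_0)}\hat f(u)=2^{-n}|R|\,|A\cap E_0|=0 .
\]
Each summand with $u\in U$ equals $\hat f(0)$, which is at least $2^{-2d-5}$ by~\eqref{eq:dense}. So some $u\in R\setminus U$ has $|\hat f(u)|\ge\theta:=2^{-3d-5}$.

The procedure builds a tree of depth $d$ with root $\{0\}$. At a node $U$, it applies Lemma~\ref{lem:GL}, with $\delta=1/(4d)$, to the indicator of $A\cap\Lambda$ for every level set $\Lambda$ of $U$. Each returned form $u$ gives a child $U+\langle u\rangle$. The procedure lists all $2^{O(d^2)}$ nodes. A non-separating node inside $R$ has a strictly larger child inside $R$ unless one particular call fails. After at most $d$ such calls we reach a separating node. They all succeed with probability at least $3/4$.
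\end{proof}

A separating subspace lets us examine the components of $\psi$ one at a time.

\begin{definition}\label{def:isolate}
Let $U'\subseteq T$, and let $\Lambda$ be a code of $U'$. The pair $(U',\Lambda)$ \emph{isolates} a vector $\chi$ if
\begin{enumerate}[a)]
\item $\|\chi\|\le2$ and $\|\Pi_\Lambda\psi-\chi\|\le2^d\gamma$;
\item $\chi$ lies in $\Lambda$ and in a code of some isotropic $S\supseteq U'$ that has nullity at most $\tau+d$ and satisfies $|T\cap S|\le2^{3d+3}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:isolate}
Let $T$ be good with probe $R$, and let $U\subseteq R$ be separating. There are at most $2^d$ vectors $\chi$, each isolated by a pair $(U',\Lambda)$ with $U'\subseteq U$, and numbers $1\le a_\chi\le2^d$, such that
\begin{equation}\label{eq:decomp}
\Big\|\psi+\sum_{i=1}^m\zeta_i-\sum_\chi a_\chi\chi\Big\|\le2^{2d}\gamma .
\end{equation}
Here $\|\zeta_i\|\le2^{d+1}$, and $\zeta_i$ lies in the span of the codes $z+\lambda_i(v)$ with $z\in Z_i$ and $0\ne v\in R_{-i}$.
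\end{lemma}
\begin{proof}
Let $B\subseteq R^*=\bigoplus_jR_j^*$ be the annihilator of $U$, and let $B_j$ be its projection to $R_j^*$. We first show that
\begin{equation}\label{eq:coset}
\bar z+B_j\subseteq Y_j\qquad\text{for every visible term }\psi_{j,z}.
\end{equation}
Let $\beta\in B$. Put $e_j=\bar z$, and for $l\ne j$ choose $e_l$ with $e_l+\beta_l\notin Y_l$. This is possible because $|Y_l|<2^b$. The cell $E=(e_1,\dots,e_m)$ is heavy, and $E+\beta$ is in the same level set of $U$. So $E+\beta$ is not empty, which forces $\bar z+\beta_j\in Y_j$.

Let $J$ be the set of indices that have a visible term. For $j\in J$, let $U_j\subseteq R_j$ be the annihilator of $B_j$. All of $B$ vanishes on $U_j$, so $U':=\bigoplus_{j\in J}U_j$ is contained in $U$. The codes of $U_j$ correspond to the cosets of $B_j$ among the codes of $R_j$. By~\eqref{eq:coset}, $|Y_j+B_j|\le K'^2<2^b$, so some coset misses $Y_j$. Let $P_j$ be the projector onto the corresponding code of $U_j$. Then $P_j\psi_j=0$.

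For $i\in J$, put
\[
P_{-i}=\prod_{j\in J\setminus\{i\}}P_j,\qquad a_i=\prod_{j\in J\setminus\{i\}}|U_j|,\qquad \zeta_i=a_iP_{-i}\psi_i-\psi_i .
\]
By~\eqref{eq:proj}, $\zeta_i$ is a sum of fewer than $2^d$ vectors $\pm W_v\psi_i$ with $0\ne v\in R_{-i}$. Together with~\eqref{eq:norms}, this gives the stated properties of $\zeta_i$. For $i\notin J$, put $\zeta_i=0$.

For each $i\in J$ and each coset $c=\bar z+B_i$ with $\psi_{i,z}$ visible, define
\[
Z_{i,c}=\{y\in Z_i:\bar y\in c\},\qquad \chi=P_{-i}\sum_{y\in Z_{i,c}}\psi_{i,y},\qquad a_\chi=a_i .
\]
There are at most $2^d$ such vectors. Every term that they omit has norm less than $\gamma$, which proves~\eqref{eq:decomp}.

It remains to show that $\chi$ is isolated. Let $\Lambda$ be the code of $U'$ given by $c$ on $U_i$ and by $P_j$ on the other $U_j$. Then $\Pi_\Lambda\psi_i=\chi$, and $\Pi_\Lambda\psi_j=0$ for $j\in J\setminus\{i\}$. The indices outside $J$ contribute norm at most $2^d\gamma$. With~\eqref{eq:norms}, this proves a).

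For b), take $y_1,y_2,y_3\in Z_{i,c}$. Since $c\subseteq Y_i$, some $y_4\in Z_{i,c}$ has $\bar y_4=\bar y_1+\bar y_2+\bar y_3$. The element $y_1+y_2+y_3+y_4$ of $\Delta_i$ vanishes on $R_i$, so it is zero by (P1). Thus $Z_{i,c}$ is an affine space of dimension at most $b$, and its codes agree on a subspace of $S_i$ of codimension at most $b$. Let $S'$ be the intersection of that subspace with $R^\perp$. Its codimension in $S_i$ is at most $mb\le d$. Since $S'$ commutes with $P_{-i}$, the vector $\chi$ lies in a code of the isotropic subspace $S=S'+U'$. The nullity of $S$ is at most $\tau+d$, and $T\cap S=(T\cap S')+U'$ has at most $2^{3d+3}$ elements.
\end{proof}

To learn an isolated vector, we need further bases that contain $U'$. We can choose them before knowing $U'$ by staying close to $T$. For $v\in\F^{2n}$, define the Lagrangian
\[
T_v=(T\cap v^\perp)+\langle v\rangle .
\]
The adaptive algorithm of~\cite{BEGMS26} takes steps of this form. Here we simply draw $v_1,\dots,v_Q$ uniformly and measure $N$ copies in each of $T,T_{v_1},\dots,T_{v_Q}$.

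The following classical procedure, $\mathsf{Code}(U',\Lambda)$, adapts the elimination step of~\cite{CLL24} to these data. It uses only the bases that contain $U'$. From each, it keeps the first $N_1$ outcomes that lie in $\Lambda$, and it stops without output if there are too few. By Gaussian elimination, it records the group of signed Pauli operators of that basis that equal $+1$ on all kept outcomes. If the recorded operators together generate a stabilizer group of rank at least $n-\tau-d$, it returns their joint $+1$ eigenspace.

\begin{lemma}\label{lem:code}
Suppose that $(U',\Lambda)$ isolates $\chi$ and $\|\chi\|\ge\alpha$. With probability at least $1-2^{-d-2}$, the procedure $\mathsf{Code}(U',\Lambda)$ returns a code $C$ with $\|\chi-\Pi_C\chi\|\le\alpha$.
\end{lemma}
\begin{proof}
There are four sources of failure, and we bound each by $2^{-d-4}$.

First, an outcome lies in $\Lambda$ with probability at least $\alpha^2/4$. Collecting $N_1$ of them in every basis used takes at most $4(Q+1)N_1/\alpha^2$ copies in expectation. Markov's inequality bounds the chance that $N$ copies per basis are too few.

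Second, the states obtained by normalizing $\Pi_\Lambda\psi$ and $\chi$ have trace distance at most $2^d\gamma/\alpha$. At a cost of $(Q+1)N_12^d\gamma/\alpha=2^{-d-4}$, we may assume that the kept outcomes come from $\chi/\|\chi\|$.

Third, let $S$ be as in Definition~\ref{def:isolate}. Every element of $S$ that lies in a basis used is recorded with its correct sign. The basis $T$ supplies $T\cap S$. Suppose that the elements of $S$ found so far span a proper subspace $H\supseteq T\cap S$. If $g\in S\setminus H$ and $v\in g+(T\cap g^\perp)$, then $T_v$ contains both $g$ and $U'$. The set $S\setminus H$ meets at least
\[
\frac{|S|}{2|T\cap S|}\ge2^{n-\tau-4d-4}
\]
cosets of $T$, and each of these contains at least $2^{n-1}$ such vectors $v$. So a uniform $v$ enlarges $H$ with probability at least $2^{-\tau-4d-5}$. Reaching $H=S$ takes at most $n2^{\tau+4d+5}$ draws in expectation. Markov's inequality bounds the chance that $Q$ draws are too few.

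Fourth, let $\delta=\alpha^2/(4n)$. The probability that some recorded operator takes the value $-1$ with probability at least $\delta$ is at most $(Q+1)2^{n+1}e^{-\delta N_1}\le2^{-d-4}$.

Suppose that none of these failures occurs. Every recorded operator then has expectation above $3/4$. The squared expectations of two anticommuting Pauli operators add up to at most one, so the recorded operators commute. Choose at most $n$ of them whose labels form a basis of the span of all recorded labels. This span contains $S$, so its dimension is at least $n-\tau-d$. By the union bound, their joint $+1$ eigenspace $C$ has weight at least $1-\alpha^2/4$ in $\chi/\|\chi\|$. Any other recorded operator acts on $C$ as a sign, and its expectation forces that sign to be $+1$. The procedure therefore returns $C$, and $\|\chi-\Pi_C\chi\|\le\alpha\|\chi\|/2\le\alpha$.
\end{proof}

These steps are combined in Algorithm~1.

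\begin{theorem}\label{thm:list}
Let $\rho$ have type $(k,K,t)$, and let $\psi$ purify $\rho$. Algorithm~1 uses nonadaptive single-copy Clifford measurements, runs in time $\Gamma^{O(1)}$, and outputs a list of stabilizer states $\phi_1,\dots,\phi_L$. With probability at least $1-2^{-n-1}$, there are vectors $c_1,\dots,c_L$ in the purifying space such that
\[
\Big\|\psi-\sum_h\phi_h\otimes c_h\Big\|\le2\kappa,\qquad \Big(\sum_h\|c_h\|^2\Big)^{1/2}\le2^{2d+1}.
\]
\end{theorem}
\begin{proof}
If $n<\tau+2d+3$, the computational basis has size $\Gamma^{O(1)}$ and satisfies the claim. Otherwise there are $\Gamma^{O(1)}$ trials, and each makes $2^{O(d^2)}$ calls to $\mathsf{Code}$. This gives the running time. No measurement depends on an earlier outcome.

Call a trial \emph{successful} if three things hold. Its Lagrangian is good, and we fix a probe that witnesses this. Step 2b) finds a separating subspace, and we fix the first one. Finally, the conclusion of Lemma~\ref{lem:code} holds for every $\chi$ of Lemma~\ref{lem:isolate} with $\|\chi\|\ge\alpha$. Goodness is understood with respect to the sets
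\[
F_i=\Delta_i\cup\bigcup_{R'}\big(\Delta_i+\lambda_i(R')\big),
\]
where $R'$ ranges over the probes of the earlier successful trials. These sets satisfy~\eqref{eq:forbidden} until there have been $M$ successes. They appear only in the analysis.

Given $T$, the data of Step 2c) are independent of Step 2b). By Lemmas~\ref{lem:good}, \ref{lem:separate} and~\ref{lem:code}, each trial up to the $M$-th success succeeds with conditional probability at least $p_0\cdot\frac12\cdot\frac34\ge p_0/4$. By the Chernoff bound, there are $M$ successes with probability at least $1-2^{-n-1}$.

Consider a successful trial. In~\eqref{eq:decomp}, replace $\chi$ by $\Pi_C\chi$ if $\|\chi\|\ge\alpha$, and by zero otherwise. This shows that $\psi+\sum_i\zeta_i$ is within $2^{2d}(\gamma+\alpha)\le\kappa$ of a vector $\sum_h\phi_h\otimes c_h$. The list contains an orthonormal basis of each $C$, so the coefficients have norm at most $\sum_\chi a_\chi\|\chi\|\le2^{2d+1}$.

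Now average over $M$ successful trials. For fixed $i$, the vectors $\zeta_i$ of different trials lie in disjoint collections of codes of $S_i$. Indeed, an equality $z+\lambda_i(v)=z'+\lambda_i(v')$, with $v'$ from the earlier trial, would put $\lambda_i(v)$ in $F_i$ and contradict (P2). These vectors are therefore orthogonal. The average of $\sum_i\zeta_i$ has norm at most $m2^{d+1}/\sqrt M\le\kappa$, and averaging preserves the bound on the coefficients.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{Algorithm 1:} Finding a spanning list of stabilizer states

\smallskip
\textbf{Input:} Parameters $k,K,t,\eps$ and copies of a state of type $(k,K,t)$.\\
\textbf{Output:} A list of stabilizer states.
\begin{enumerate}[1)]
\item If $n<\tau+2d+3$, return the computational basis.
\item Perform $64(M+n)/p_0$ independent trials, each as follows.
\begin{enumerate}[a)]
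\item Draw a uniformly random Lagrangian $T$ and uniform $v_1,\dots,v_Q\in\F^{2n}$.
\item Run the procedure of Lemma~\ref{lem:separate} on $T$.
\item Measure $N$ fresh copies in each of $T,T_{v_1},\dots,T_{v_Q}$.
\item For every subspace $U'$ of a subspace listed in b), and every code $\Lambda$ of $U'$, run $\mathsf{Code}(U',\Lambda)$ on the data from c). If it returns a code, append an orthonormal stabilizer basis of that code to the list.
\end{enumerate}
\item Return the list.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Learning states of low stabilizer rank}

It remains to estimate $\rho$ inside the span of the list. This includes the relative phases between its components. We use classical shadows, whose measurements can be made before the list is known.

\begin{lemma}[Classical shadows~\cite{HKP20}]\label{lem:shadows}
Let $O_1,\dots,O_q$ be Hermitian operators with $\tr(O_j^2)\le1$. Measure $O(\beta^{-2}\log(2q/\delta))$ copies of $\rho$ in independent uniformly random Lagrangians. With probability at least $1-\delta$, a median of means of $(2^n+1)\bra{s}O_j\ket{s}-\tr(O_j)$ over the observed stabilizer states $s$ is within $\beta$ of $\tr(O_j\rho)$ for every $j$.
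\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $k,K,t$, an accuracy $0<\eps<1$, and copies of an unknown $n$-qubit state $\rho$ of type $(k,K,t)$, outputs a density operator
\[
\hat\rho=\sum_{h,h'}x_{hh'}\ket{\phi_h}\!\bra{\phi_{h'}},
\]
described by stabilizer states $\phi_h$ and coefficients $x_{hh'}$. With probability at least $1-2^{-n}$, it satisfies $\frac12\|\hat\rho-\rho\|_1\le\eps$. The algorithm uses only nonadaptive single-copy Clifford measurements. Its running time and number of copies are
\[
\big(2^{t+d}n/\eps\big)^{O(d)},
\]
where $d=k$ if $K=1$, and $d=O(k\log(kK))$ if $K\ge2$.
\end{theorem}
\begin{proof}
Run Algorithm~1, and suppose that the conclusion of Theorem~\ref{thm:list} holds. Let $\Phi$ be the matrix with columns $\phi_1,\dots,\phi_L$. Let $\Pi$ project onto the left singular vectors of $\Phi$ with singular value at least $\alpha$. Then
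\[
\|(I-\Pi)\psi\|\le2\kappa+2^{2d+1}\alpha=3\kappa,
\qquad\text{so}\qquad
\|\rho-\Pi\rho\Pi\|_1\le6\kappa .
\]

Inner products of stabilizer states, including their phases, can be computed in polynomial time~\cite{BG16}. Diagonalizing $\Phi^\dagger\Phi$ therefore gives an orthonormal basis of the range of $\Pi$. Each basis vector is a combination of the $\phi_h$ with coefficients of size $O(1/\alpha)$. Any cutoff in $[\alpha/2,\alpha]$ would serve equally well, so polynomially many bits of precision suffice.

Take a Hilbert--Schmidt orthonormal basis of the Hermitian operators on the range of $\Pi$. It has at most $L^2$ elements, and their expectations in a stabilizer state can be computed in time $\poly(n,L,1/\alpha)$. Apply Lemma~\ref{lem:shadows} to this basis, on fresh copies, with $\beta=\kappa/L^2$ and $\delta=2^{-n-1}$. The number of these copies can be fixed in advance from the bound $L\le\Gamma^{O(1)}$. We obtain a Hermitian $X$ with $\|X-\Pi\rho\Pi\|_1\le\kappa$, and hence $\|X-\rho\|_1\le7\kappa$.

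Since $\rho$ is positive, the negative part of $X$ has trace norm at most $7\kappa$. So the positive part $X_+$ satisfies $\|X_+-\rho\|_1\le14\kappa$. Output $\hat\rho=X_+/\tr(X_+)$. Then $\frac12\|\hat\rho-\rho\|_1\le14\kappa<\eps$.
\end{proof}

If $\rho$ is pure, a top eigenvector of $\hat\rho$ is a pure estimate within trace distance $2\eps$. Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:examples} gives the following.

\begin{corollary}\label{cor:main}
Nonadaptive single-copy Clifford measurements learn each of the following to trace distance $\eps$, with failure probability at most $2^{-n}$.
\begin{enumerate}[1)]
\item Any state of stabilizer rank at most $k$, in time $(2^kn/\eps)^{O(k)}$.
\item Any state supported on the span of $k$ $t$-doped stabilizer states, in time $(2^{t+k}n/\eps)^{O(k)}$. This is $\poly(n,1/\eps)$ for constant $k$ and $t=O(\log n)$.
\item Any state supported on $\poly(n)$ vectors of an unknown stabilizer basis, in time $(n/\eps)^{O(\log n)}$.
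\item The output of any polynomial-size Clifford circuit with $O(\log n)$ single-qubit non-Clifford gates and at most a constant number of faults per run, as in Lemma~\ref{lem:examples}(b), in time $(n/\eps)^{O(\log n)}$.
\end{enumerate}
\end{corollary}

\section{Discussion}

The algorithm of~\cite{CLL24} finds Pauli operators whose outcomes are certain. Theorem~\ref{thm:main} rests on a weaker property: some combination of outcomes is impossible. This property survives superposition and mixing. As a result, polynomial-time single-copy learning extends to states that have no stabilizers and need $\Omega(n)$ non-Clifford gates.

For pure states of growing stabilizer rank, joint measurements remain much faster~\cite{ADGG26,SL26}. In our algorithm, the exponent of $n$ depends on $k$ only through the linearization in Lemma~\ref{lem:separate}. We do not know whether single copies allow time $f(k)\,\poly(n)$ at fixed accuracy, and we prove no lower bound in $k$.

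The method also relies on exact zeros. The theorem extends, with a small constant failure probability, to inputs within trace distance $\Gamma^{-c}$ of a state of type $(k,K,t)$ for a large enough constant $c$, because the algorithm uses only $\Gamma^{O(1)}$ copies. A constant amount of depolarizing noise, however, fills the empty cells. The fully agnostic problem raised in~\cite{BEGMS26} is therefore not settled here.

Finally, our measurements use entangling Clifford circuits. Chia, Lai and Lin asked whether single-qubit measurements suffice for $t$-doped states, and the same question can now be asked for states of constant stabilizer rank.

\begin{thebibliography}{99}\small

\bibitem{HHJ17} J.~Haah, A.~W.~Harrow, Z.~Ji, X.~Wu and N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63 (2017).

\bibitem{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC} (2016).

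\bibitem{AG08} S.~Aaronson and D.~Gottesman. Identifying stabilizer states. Talk at the Perimeter Institute (2008).

\bibitem{Mon17} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.

\bibitem{LC22} C.-Y.~Lai and H.-C.~Cheng. Learning quantum circuits of some $T$ gates. \emph{IEEE Trans. Inf. Theory} 68 (2022).

\bibitem{GIKL23a} S.~Grewal, V.~Iyer, W.~Kretschmer and D.~Liang. Efficient learning of quantum states prepared with few non-Clifford gates. arXiv:2305.13409.

\bibitem{LOH24} L.~Leone, S.~F.~E.~Oliviero and A.~Hamma. Learning $t$-doped stabilizer states. \emph{Quantum} 8 (2024).

\bibitem{HG24} D.~Hangleiter and M.~J.~Gullans. Bell sampling from quantum circuits. \emph{Phys. Rev. Lett.} 133, 020601 (2024).

\bibitem{CLL24} N.-H.~Chia, C.-Y.~Lai and H.-H.~Lin. Efficient learning of $t$-doped stabilizer states with single-copy measurements. \emph{Quantum} 8 (2024).

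\bibitem{GIKL23b} S.~Grewal, V.~Iyer, W.~Kretschmer and D.~Liang. Efficient learning of quantum states prepared with few non-Clifford gates II: single-copy measurements. arXiv:2308.07175.

\bibitem{CGYZ25} S.~Chen, W.~Gong, Q.~Ye and Z.~Zhang. Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation. \emph{STOC} (2025).

\bibitem{BSS16} S.~Bravyi, G.~Smith and J.~A.~Smolin. Trading classical and quantum computational resources. \emph{Phys. Rev. X} 6, 021043 (2016).

\bibitem{AD26} S.~Arunachalam and A.~Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425.

\bibitem{ADGG26} S.~Arunachalam, A.~Dutt, S.~Grewal and A.~Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771.

\bibitem{Dut26} A.~Dutt. A note on tomography of states with low stabilizer rank. arXiv:2610.03658.

\bibitem{SL26} P.~Sinha and B.~Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819.

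\bibitem{BEGMS26} L.~Bittel, J.~Eisert, W.~Gong, A.~A.~Mele and L.~Schatzki. Adaptivity is all you need: optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031.

\bibitem{CK26} G.~Cho and D.~Kim. Single-copy stabilizer learning: average case and worst case. arXiv:2604.24099.

\bibitem{LJS26} S.~Lee, L.~Jiang and K.~Sharma. Learning sparse quantum states from single-qubit measurements. arXiv:2609.35648.

\bibitem{HIN23} M.~Hinsche, M.~Ioannou, A.~Nietner, J.~Haferkamp, Y.~Quek, D.~Hangleiter, J.-P.~Seifert, J.~Eisert and R.~Sweke. One $T$ gate makes distribution learning hard. \emph{Phys. Rev. Lett.} 130, 240602 (2023).

\bibitem{AG11} S.~Arora and R.~Ge. New algorithms for learning in presence of errors. \emph{ICALP} (2011).

\bibitem{CDV21} A.~Chen, A.~De and A.~Vijayaraghavan. Learning a mixture of two subspaces over finite fields. \emph{ALT} (2021).

\bibitem{GL89} O.~Goldreich and L.~A.~Levin. A hard-core predicate for all one-way functions. \emph{STOC} (1989).

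\bibitem{BM21} S.~Bravyi and D.~Maslov. Hadamard-free circuits expose the structure of the Clifford group. \emph{IEEE Trans. Inf. Theory} 67 (2021).

\bibitem{KM93} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.} 22 (1993).

\bibitem{HKP20} H.-Y.~Huang, R.~Kueng and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16 (2020).

\bibitem{BG16} S.~Bravyi and D.~Gosset. Improved classical simulation of quantum circuits dominated by Clifford gates. \emph{Phys. Rev. Lett.} 116, 250501 (2016).

\end{thebibliography}

\end{document}
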